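# The Oracle Property for Partially Linear Additive Models with Non-normal Errors when Nonresponse Depends Jointly on the Response and Some Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the oracle property for partially linear additive models from responses missing at random to a response probability $\pi(X,Z)\,\omega(Y,V)$. Both factors are unknown, $\omega$ need not be smooth in $Y$, and $V$ is a given set of $q$ covariates that omits some relevant linear covariate. The errors are independent of the covariates and have an unknown smooth non-normal density, with no moment assumption. The covariates are continuous and bounded. Their number may grow exponentially in a power of $n$, while the true model is fixed.

Let $r>1/2$ be the smoothness of the additive components, and let $\alpha\le\min(r,1)$ be a Hölder exponent of the design density and of $\omega$ in $V$. The global maximizer of a double-SCAD penalized conditional likelihood selects the true model for every $q$ and every $\alpha>0$. If $\alpha>q/4$ and $r+\alpha>1$, the linear coefficients are root-$n$ normal, and efficient for the data with responses in a fixed window. If $\alpha>q/4$ and $q\le2$, the additive components can be estimated at the rate $n^{-r/(2r+1)}$. If $\alpha<q/4$, no estimator is root-$n$ consistent throughout the model. With normal errors, identification fails.

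2020 Mathematics Subject Classification: 62G08, 62G20, 62D10.

Keywords and phrases: nonignorable nonresponse, conditional likelihood, double-SCAD penalty, variable selection, semiparametric efficiency.

## 1. Introduction

Consider the partially linear additive model

$$Y=m_0(W)+\varepsilon,\qquad m_0(W)=X^T\beta_0+\sum_{l=1}^d g_{0l}(Z_l),\tag{1}$$

where $W=(X,Z)$, $X$ has $p$ coordinates and $Z$ has $d$ coordinates. The intercept is absorbed in $\varepsilon$. The covariates are always recorded, and $Y$ is recorded only when an indicator $\delta$ equals one.

For complete data, robust selection in (1) has been studied through modal regression by Lv et al. [2], through quantile regression in ultra-high dimension by Sherwood and Wang [3], and through robust losses by Boente and Martínez [4]. Xia and Wang [1] treated missing responses with modal regression and two SCAD penalties. For fixed $p$ and $d$, they state the rate $n^{-r/(2r+1)}$, sparsity and asymptotic normality. They assume that the response is missing at random (MAR), so that $P(\delta=1\mid W,Y)$ does not involve $Y$.

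Work on nonignorable missingness with an unspecified mechanism mostly uses one of two structures. The first is a separable mechanism $\pi(W)\omega(Y)$, which can be removed by the conditioning argument of Kalbfleisch [5] and Liang and Qin [6]. Zhao et al. [7] used it for high-dimensional selection in generalized linear models, where it gives the coefficients up to the dispersion. For selection on $Y$ alone, Zhang et al. [10] showed that non-normality can identify an additive noise model. The second structure is a mechanism $\omega(Y,V)$ from which some covariate is excluded altogether, as in Zhao and Shao [8] for a parametric outcome model. See also Tian et al. [9] on efficient regression under nonignorable missingness.

This paper assumes

$$P(\delta=1\mid W,Y)=\pi(W)\,\omega(Y,V),\tag{2}$$

where $V$ consists of $q\ge1$ specified covariates. This form contains MAR and both structures above. Every covariate may affect missingness, and the effect of $Y$ may vary with $V$ in an unknown way. An irrelevant covariate can therefore look relevant among the respondents.

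We prove the three parts of the oracle property under (2), with an unknown error law and with both $p$ and $d$ ultra-high dimensional. For Hölder exponents $\alpha\le1$, we also locate the threshold $\alpha=q/4$ for root-$n$ estimation. To our knowledge, neither result was available under (2).

We ask more of the errors than [1] does: they must be independent of $W$, with a smooth non-normal density. Theorem 3.4 shows that non-normality is necessary. Section 5 shows that independence cannot be replaced by conditional symmetry.

Several tools come from other problems. The threshold $q/4$ is known for other functionals from Robins et al. [11], and our lower bound uses a clustering argument like that of Shen et al. [12]. The second moment identity in Lemma 6.1(c) is due to Bai and Hsing [13]. Harchaoui et al. [14] prove a closely related limit theorem.

## 2. Variable Selection

Rescale each covariate to $\mathbb I=[-1/2,1/2]$, and fix a compact interval $I$ of positive length. A case is called *usable* if $\delta^I=\delta\,1\{Y\in I\}$ equals one. Responses outside $I$ are treated as missing, so their size has no effect on the estimator.

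From $n$ independent and identically distributed cases, keep the first $\min(N,n)$, where $N$ is an independent Poisson variable with mean $n'=n-n^{2/3}$. This device only simplifies the proofs. Divide $\mathbb I^q$ into cubic cells of side

$$h=1/\lfloor (n/\sqrt{\log n})^{1/q}\rfloor .$$

Let $(W_i,Y_i)$, $i\le k$, be the usable cases with $V_i$ in a cell $B$. For a function $F(w,y)$ and a permutation $\sigma$, put

$$F_\sigma=\sum_{i=1}^kF(W_i,Y_{\sigma(i)}),\qquad \Lambda_B(F)=F_{\rm id}-\log\sum_\sigma e^{F_\sigma}.$$

Set $\Lambda_B=0$ unless $2\le k\le\log n$. This is a conditional log likelihood for the assignment of responses to covariates. The factor $\pi$ cancels from it exactly, and $\omega$ cancels up to its variation within the cell.

Let $S_K$ be the span of the B-splines of a fixed order at least $\max(2,r)$ on $K$ equal subintervals of $\mathbb I$. For a constant $M$, let $\Theta_n$ consist of the pairs $\theta=(m,\ell)$ with the following properties.

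- The function $m=x^T\beta+\sum_l g_l(z_l)$ has at most $M$ nonzero components, and $|\beta_j|\le M$.
- Each $g_l\in S_K$ has integral zero and satisfies $|g_l(z)-g_l(z')|\le M/\log(e/|z-z'|)$.
- The function $\ell$ is a polynomial of degree at most $J$, with $|\ell''|,|\ell'''|\le M$ on $\mathcal U_m=\{y-m(w):y\in I,\ w\in\mathbb I^{p+d}\}$.

The polynomial $\ell$ estimates the log density of the error and takes the place of the fixed kernel in modal regression. Put $F_\theta(w,y)=\ell(y-m(w))$. The estimator $\hat\theta$ is any global maximizer over $\Theta_n$ of $Q_n-\mathrm{Pen}$, where

$$Q_n(\theta)=\frac1n\sum_B\Lambda_B(F_\theta),\qquad \mathrm{Pen}(\theta)=\sum_{j=1}^p p_\lambda(|\beta_j|)+\sum_{l=1}^d p_\lambda(\|g_l\|).\tag{3}$$

Here $\|\cdot\|$ is the $L^2$ norm and $p_\lambda$ is the SCAD penalty [15]. It is nondecreasing, equals $\lambda u$ for $0\le u\le\lambda$, and equals a constant multiple of $\lambda^2$ for $u\ge3.7\lambda$. Adding an affine function to $\ell$ does not change (3). Modulo such functions $\Theta_n$ is compact, so a maximizer exists.

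## 3. Theoretical Property

Let the nonzero components be $\beta_{0a}=(\beta_{01},\dots,\beta_{0s})^T$ and $g_{01},\dots,g_{0t}$. Let $W_c$ consist of the relevant covariates together with $V$. We assume that $q$, $m_0$, $\omega$ and the law of $(W_c,Y,\delta)$ do not depend on $n$. Write $\tau=P(\delta^I=1)>0$, and let $\mathsf P$ be the law of $(W,Y)$ given $\delta^I=1$.

**(C-1)** Each $g_{0l}$ has integral zero and is Hölder smooth of order $r>1/2$. Some relevant linear covariate, labelled $X_1$, is not in $V$.

**(C-2)** Under $\mathsf P$, any $j$ covariates have a joint density on $\mathbb I^j$ lying between positive constants that depend only on $j$.

**(C-3)** The error is independent of $W$ and has a positive, infinitely differentiable density $f$. Put $\ell_0=\log f$.

**(C-4)** For each $u$ in the range of $m_0$, the function $\ell_0'''$ is not identically zero on $I-u$.

**(C-5)** The function $\omega$ lies between positive constants on $I\times\mathbb I^q$. For some $0<\alpha\le\min(r,1)$, the functions $\omega(y,\cdot)$, $y\in I$, are uniformly $\alpha$-Hölder, and the density of $W_c$ under $\mathsf P$ is $\alpha$-Hölder.

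**(C-6)** We have $K\asymp n^{\kappa_1}$, $\log(p+d)=O(n^{\kappa_2})$, $\lambda\to0$ and $\lambda\ge n^{-\kappa_3}$, where

$$\frac1{2r+1}\le\kappa_1<\frac12,\qquad \kappa_1\le\kappa_2\le1-\kappa_1,\qquad 0<\kappa_3<\min\Big\{\frac{1-\kappa_2}2,\frac\alpha q\Big\}.$$

The constant $M$ is sufficiently large. Either $J=\lfloor n^\kappa\rfloor$ with $\kappa>0$ sufficiently small, or $f$ is real analytic and $J=\lfloor\log^2n\rfloor$.

If $f$ is real analytic, (C-4) says exactly that $f$ is not normal. Cauchy, Student, logistic and Gumbel errors are therefore covered, as are non-normal finite mixtures of normals. For any other non-normal $f$ satisfying (C-3), condition (C-4) holds once $I$ is large enough.

**Theorem 3.1.** *Assume (C-1)–(C-6), and put $R_n=|\hat\beta-\beta_0|+\sum_l\|\hat g_l-g_{0l}\|$.*

*(i) For a constant $\gamma$ depending only on $s+t$,*
$$R_n=O_p\{J^\gamma(\sqrt{K/n}+n^{-\alpha/q})\}.$$

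*(ii) If $\alpha>q/4$ and $(1+\alpha)/q>(1+\kappa_1)/2$, then $R_n=O_p(\sqrt{K/n})$. The second inequality follows from the first when $q\le2$. For $\kappa_1=1/(2r+1)$, the rate is $n^{-r/(2r+1)}$.*

Selection needs no relation between $\alpha$ and $q$.

**Theorem 3.2.** *Assume (C-1)–(C-6). With probability tending to one,*

*(i) $\hat\beta_j\ne0$ exactly for $j\le s$, and $\hat g_l\ne0$ exactly for $l\le t$;*

*(ii) $\hat\theta$ maximizes the unpenalized criterion $Q_n$ over the members of $\Theta_n$ supported on the true model.*

Let $\Sigma$ be the Gram matrix in $L^2(\mathsf P)$ of the residuals of $\ell_0'(\varepsilon)X_j$, $j\le s$, after projection on the closed span of the functions

$$a(Y,V)+b(W_c)+A(\varepsilon)+\ell_0'(\varepsilon)\sum_{l\le t}\eta_l(Z_l).$$

**Theorem 3.3.** *Assume (C-1)–(C-6), $\alpha>q/4$ and $\kappa_1(r+\alpha)>1/2$. Then $\Sigma$ is positive definite and*

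$$\sqrt n(\hat\beta_a-\beta_{0a})\xrightarrow{d}N\big(0,(\tau\Sigma)^{-1}\big).$$

*If also $\sup\pi\omega<1$, then $\hat\beta_a$ is semiparametrically efficient for the observations $(W,\delta^I,\delta^IY)$, even in the model where the relevant covariates are known.*

A suitable $\kappa_1$ exists whenever $r+\alpha>1$. When $\alpha>1/2$, the choice $\kappa_1=1/(2r+1)$ is allowed. The last theorem gives the corresponding impossibility results.

**Theorem 3.4.** *(i) Let $0<\alpha\le1$, $\alpha<q/4$ and $\nu>4\alpha/(q+4\alpha)$; in particular, $\nu=1/2$ is allowed. For every sequence of estimators $\tilde\beta_1$, there is a fixed model satisfying (C-1)–(C-5) under which $n^\nu(\tilde\beta_1-\beta_{01})$ is not bounded in probability. This remains true when $f$ is known, $s=1$ and $t=0$.*

*(ii) Suppose that the error is normal and independent of $W$, that $\beta_0\ne0$, and that $\sup\pi\omega<1$. Then another model (1)–(2) with independent normal errors gives the same law of $(W,\delta,\delta Y)$, has a different $\beta$, and has the first coordinate of $V$ among its relevant covariates.*

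The boundary $\alpha=q/4$ and exponents $\alpha>1$ are not treated here.

## 4. Algorithm and Selection of Regularization Parameters

The sum over permutations in $\Lambda_B$ is the permanent of a $k\times k$ matrix. Ryser's formula computes it in $O(k2^k)$ operations. Since $k\le\log n$, the criterion can be evaluated in polynomial time. It is not concave, and we do not claim that a particular algorithm finds its global maximum.

The cell side $h$ does not depend on $\alpha$, and $\lambda=1/\log n$ always satisfies (C-6). The required size of $M$ depends on $f$, $m_0$ and $I$. The permitted size of $\kappa$ depends on $s+t$, $q$ and the exponents in Section 3.

## 5. An Example

In place of a simulation we give an exact comparison. Let the covariates be independent and uniform, and let $f$ be the logistic density. Let $V$ be one irrelevant coordinate of $Z$, and take

$$P(\delta=1\mid W,Y)=f(Y-V).$$

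For smooth $g_{0l}$ and $\beta_0\neq0$, conditions (C-1)–(C-5) hold with $q=\alpha=1$. Our estimator is root-$n$ normal and discards $V$.

Given $W=w$, the respondents have density proportional to $f(y-m_0(w))f(y-v)$. This density is strictly log-concave and symmetric about $\{m_0(w)+v\}/2$. The observed data therefore also arise from a MAR model with regression function $(m_0+v)/2$ and conditionally symmetric unimodal errors. For a Gaussian kernel $\phi$ of any bandwidth, these errors satisfy the modal regression conditions $E\{\phi'(\varepsilon)\mid W\}=0$ and $E\{\phi''(\varepsilon)\mid W\}<0$.

Any procedure that is consistent under MAR with such errors thus converges to $\beta_0/2$ and selects $V$. In particular, no estimator is consistent under (2) if the errors are only assumed conditionally symmetric.

## 6. Proof of Theorems

### 6.1. Notation

Since $P(N>n)\to0$, we may treat the usable cases as a Poisson process with intensity $n'\tau\mathsf P$. The cells are then independent, with expected counts of order $\sqrt{\log n}$. Bounds involving $\hat\theta$ hold with probability tending to one.

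Constants $c,C$ do not depend on $n$. We write $x\lesssim y$ or $x=O^*(y)$ when $|x|\le CJ^\gamma y$, with $\gamma$ depending only on $s+t$. Thus $\log n\lesssim1$. Because $\kappa$ is small, $J\le K$, and a factor $J^\gamma$ is absorbed by each of the finitely many negative powers of $n$ that occur below.

Let $\mu$ be the uniform law of $(w,y)$ on $\mathbb I^{p+d}\times I$, and let $\|\cdot\|$ be its $L^2$ norm. Each function below involves a bounded number of covariates. On these variables, the density of $\mathsf P$ relative to $\mu$ lies between positive constants. The density $f_{\mathsf P}(w,y)$ of $(W_c,Y)$ is the design density multiplied by

$$\omega(y,v)f(y-m_0(w))/c_0(w),\qquad c_0(w)=\int_I\omega(y,v)f(y-m_0(w))\,dy .$$

Hence $\log f_{\mathsf P}$ is $\alpha$-Hölder in $w$, uniformly in $y$.

Put $U=y-m_0(w)$, $F_0=\ell_0(U)$, $\psi=\ell_0'(U)$ and $\mathcal U=\mathcal U_{m_0}$. Let $f_U$ be the density of $U$ under $\mu$, and let $\|A\|_U=\|A(U)\|$. Let $E_1$ and $E_y$ denote uniform averaging over $x_1$ and $y$, and define

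$$T=(1-E_1)(1-E_y),\qquad [G]=\|TG\|.$$

Let $\mathcal A$ be the space of functions $a(y,v)+b(w)$. Let $\mathcal A_n$ be the subspace in which $a$ depends on $v$ only through its cell, and let $\operatorname{dist}(G)$ be the $L^2(\mu)$ distance from $G$ to $\mathcal A_n$. The functional $\Lambda_B$ is invariant under adding members of $\mathcal A_n$. Since $T$ annihilates $\mathcal A$, we have $[G]\le\operatorname{dist}(G)$.

With $v_B$ the centre of the cell containing $v$, put

$$\rho=\log\omega(y,v)-\log\omega(y,v_B),\qquad F_*=F_0+\rho .$$

Then $\rho\in\mathcal A$ and $|\rho|\le Ch^\alpha$. In a cell, let $\mathcal F$ be generated by the covariates and the unordered responses. Given $\mathcal F$, the assignment of responses has probabilities proportional to $\exp\{(F_*)_\sigma\}$.

The derivative $\Lambda_B'(F)[G]$ equals $G_{\rm id}$ minus the mean of $G_\sigma$ under weights proportional to $e^{F_\sigma}$. In particular, $E\Lambda_B'(F_*)[G]=0$. The next two derivatives are minus the second and third cumulants. With $|G|_B=1\{k\le\log n\}\sum_{i,i'}|G(W_i,Y_{i'})|$, we obtain for $j=1,2,3$

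$$|\Lambda_B^{(j)}(F)[G_1,\dots,G_j]|\le C\prod_{i\le j}|G_i|_B,\qquad \frac1n\sum_BE|G|_B^j\lesssim\int|G|^jd\mu .\tag{4}$$

We use three bilinear forms. The first is

$$H_n(G_1,G_2)=-\frac1n\sum_BE\Lambda_B''(F_*)[G_1,G_2].$$

The other two act on functions of $(W_c,Y)$. For each $v$, take a Poisson sample on the fibre $V=v$ with intensity $n'\tau h^qf_{\mathsf P}$, and define $\Lambda_v$ from this sample as in Section 2. Put

$$\bar H_n(G_1,G_2)=-\frac1{nh^q}\int E\Lambda_v''(F_0)[G_1,G_2]\,dv,\qquad H(G_1,G_2)=\tau\langle G_1^\perp,G_2^\perp\rangle_{\mathsf P},$$

where $G^\perp$ is the projection on $\mathcal A^\perp$ in $L^2(\mathsf P)$. Both forms vanish when one argument is in $\mathcal A$.

### 6.2. Lemmas

**Lemma 6.1.** *(a) $H_n(G,G)\asymp\operatorname{dist}(G)^2$ and $c[G]^2\le\bar H_n(G,G)\le H(G,G)$.*

*(b) If $\|F\|_\infty\le C$, then*
$$c\operatorname{dist}(F-F_*)^2\le \frac1n\sum_BE\{\Lambda_B(F_*)-\Lambda_B(F)\}\lesssim\operatorname{dist}(F-F_*)^2.$$

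*(c) For fixed $G$, $\sup_{\|G_1\|\le1}|\bar H_n(G,G_1)-H(G,G_1)|\to0$.*

*(d) Let $\bar G$ be the average of $G$ over $v$ within each cell. Then*
$$|H_n(G_1,G_2)-\bar H_n(G_1,G_2)|\lesssim\|G_1\|\,(h^\alpha\|G_2\|+\|G_2-\bar G_2\|).$$

**Proof.** (a) Condition on the size $k\le\log n$ of a cell. Its contribution is $E\operatorname{Var}(G_{\rm id}\mid\mathcal F)$. Subtract from $G$ its projection on $\mathcal A_n$ and drop the conditioning to get the upper bound.

For the lower bound, enlarge $\mathcal F$ by revealing the unordered pairs $\{Y_1,Y_2\},\{Y_3,Y_4\},\dots$. This cannot increase the expected variance. The remaining swaps are independent, with probabilities bounded away from zero and one. The contribution is therefore at least $c\lfloor k/2\rfloor E(\Delta G)^2$, where

$$\Delta G=G(W_1,Y_1)+G(W_2,Y_2)-G(W_1,Y_2)-G(W_2,Y_1).$$

Under the uniform law on the cell, $E(\Delta G)^2$ is four times the squared distance from $G$ to the functions $a(y)+b(w)$. Sum over the cells. The same argument on fibres gives the bounds for $\bar H_n$.

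(b) Each summand is an expected Kullback–Leibler divergence between laws of the assignment. By the chain rule, it is at least the expected divergence given the unordered pairs. The latter is a sum of Bernoulli divergences with bounded log odds $\Delta F_*$ and $\Delta F$, each at least $c\{\Delta(F-F_*)\}^2$. The upper bound follows from Taylor's formula, invariance and (4).

(c) The form $H-\bar H_n$ is nonnegative and uniformly bounded. By the Cauchy–Schwarz inequality, it suffices to prove $\bar H_n(G,G)\to H(G,G)$ on a dense subset of $\mathcal A^\perp$. Bounded functions are dense there: truncate $Gf_{\mathsf P}$, centre it in both arguments on each fibre, and divide by $f_{\mathsf P}$.

Fix such a $G$, a fibre and a sample size $k$. Let $\xi$ be the density of the law on the fibre relative to the product of its marginals, and let $E_0$ denote expectation under that product. For complex $z$, put

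$$\xi_z=\xi(1+zG),\qquad L(z)=\frac1{k!}\sum_\sigma\prod_i\xi_z(W_i,Y_{\sigma(i)}).$$

The kernel $\xi_z-1$ is centred in both arguments. Since $c\le\xi\le C$, there is a fixed disc about $z=0$ on which its operator norm is at most $1-c/2$ and its Hilbert–Schmidt norm is bounded.

Write $\xi_z=\sum_{j\ge0}\lambda_ju_j(w)v_j(y)$ for the singular value decomposition, with $\lambda_0=1$. The symmetrization of $v_{j_1}\otimes\dots\otimes v_{j_k}$ has squared norm equal to the reciprocal of the number of distinct rearrangements of the indices. Hence

$$E_0|L(z)|^2=\sum_{j_1\le\dots\le j_k}\prod_i\lambda_{j_i}^2\le\prod_{j\ge1}(1-\lambda_j^2)^{-1}\le C.$$

Cauchy's formula gives $E_0|L'(0)|^2\le C$.

The variable $S=E(G_{\rm id}\mid\mathcal F)$ equals $L'(0)/L(0)$, so $E|S|=E_0|L'(0)|\le C$. Also $ES^4\le EG_{\rm id}^4\le Ck^2$. Hölder's inequality gives $ES^2\le Ck^{2/3}$. Thus $E\operatorname{Var}(G_{\rm id}\mid\mathcal F)=kEG^2+O(k^{2/3})$, uniformly over fibres. Average over $k$, whose mean is of order $\sqrt{\log n}$, and integrate over $v$.

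(d) By (a), we may replace $G_2$ by $\bar G_2$. Mecke's formula for Poisson processes gives

$$H_n(G_1,\bar G_2)=\frac1n\sum_BE\{(G_1)_{\rm id}\Lambda_B'(F_*)[\bar G_2]\}=\frac{n'\tau}n\int G_1\Gamma\,d\mathsf P .$$

Here $\Gamma(w,y)$ is the expectation of $\Lambda_B'(F_*)[\bar G_2]$ when the point $(w,y)$ is added to its cell. The same formula holds for $\bar H_n$, with a function $\bar\Gamma$ obtained by adding the point to its fibre.

After the $V$ coordinates are dropped, the two Poisson intensities have ratio $1+O(h^\alpha)$. The densities of configurations with at most $\log n$ points thus have ratio $1+O^*(h^\alpha)$. Moving all points of the cell to the fibre leaves $\bar G_2$ unchanged and changes $F_*$ by $O(h^\alpha)$. By (4), $|\Gamma-\bar\Gamma|\lesssim h^\alpha E|\bar G_2|_B$, with the added point included. This bound has $L^2$ norm $O^*(h^\alpha\|G_2\|)$. $\square$

Let $\mathcal H$ be the Hilbert space of pairs $\zeta=(\eta,A)$, where

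$$\eta=\sum_{j\le s}b_jx_j+\sum_{l\le t}\eta_l(z_l),\qquad \int\eta_l=0,$$

and $A\in L^2(f_U)$ is orthogonal to the affine functions. Put

$$\|\zeta\|^2=\|\eta\|^2+\|A\|_U^2,\qquad\beta(\zeta)=(b_1,\dots,b_s)^T,\qquad D\zeta=A(U)-\psi\eta .$$

**Lemma 6.2.** *We have $[D\zeta]\ge c\|\zeta\|$ on $\mathcal H$. The inequality remains true if $\eta$ also contains centred irrelevant components.*

**Proof.** Write $w_{-1}$ for the covariates other than $x_1$. Since $\partial_1\partial_y\psi=-\beta_{01}\ell_0'''(U)$, condition (C-4) and continuity give

$$\inf_{w_{-1}}E_1E_y(T\psi)^2>0.\tag{5}$$

An irrelevant part $\eta_b$ adds the orthogonal term $-\eta_bT\psi$ to $TD\zeta$. By (5), it therefore suffices to treat $\mathcal H$.

Suppose that $[D\zeta]=0$. For almost every $w_{-1}$, we have $\partial_1\partial_yD\zeta=0$ as a distribution in $(x_1,y)$. Apply $\partial_1+\beta_{01}\partial_y$, which annihilates functions of $U$. This gives $b_1\beta_{01}\ell_0'''(U)=0$, so $b_1=0$.

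The equation now reads $A''=\eta(w_{-1})\ell_0'''$ on the interior of $I-m_0(\mathbb I,w_{-1})$. For all $w_{-1}$ near a given point, these intervals share a subinterval on which $\ell_0'''\ne0$. Thus $\eta$ is locally constant almost everywhere, hence constant, hence zero. Then $A$ is affine, so $A=0$.

The maps $A\mapsto E_1A(U)$ and $A\mapsto E_y\{A(U)G\}$, for bounded $G$, are Hilbert–Schmidt. Indeed, in each case the conditional density $\tilde f$ of $U$ given the retained variables is bounded. The squared Hilbert–Schmidt norm is therefore at most

$$C\int_{\mathcal U}\frac{E\tilde f(u)^2}{f_U(u)}\,du\le C|\mathcal U|.$$

Now suppose that $\|\zeta_i\|=1$ and $[D\zeta_i]\to0$. By injectivity, $\zeta_i\to0$ weakly. In particular the coefficient of $x_1$ tends to zero, and we may remove it. Compactness gives $TA_i(U)=A_i(U)+o(1)$ in $L^2$ and $\langle A_i(U),\eta_iT\psi\rangle\to0$. Consequently

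$$[D\zeta_i]^2=\|A_i\|_U^2+\|\eta_iT\psi\|^2+o(1),$$

which contradicts (5). $\square$

For $\theta\in\Theta_n$, extend $\ell$ beyond $\mathcal U_m$ by its quadratic Taylor polynomials at the endpoints, and call the extension $\bar\ell$. Choose the affine part so that $\bar\ell-\ell_0$ is orthogonal to the affine functions in $L^2(f_U)$. Then $F_\theta$ is uniformly bounded.

**Lemma 6.3.** *For all $n$ and $\theta\in\Theta_n$, $\|m-m_0\|+\|\bar\ell-\ell_0\|_U\le C[F_\theta-F_0]$.*

**Proof.** Otherwise there is a sequence $\theta_i$ along which the ratio of the two sides diverges. The left side is bounded, so $[F_{\theta_i}-F_0]\to0$. Relabel the irrelevant covariates so that a fixed finite set is used. By the Arzelà–Ascoli theorem, along a subsequence $m_i\to m$ uniformly and $\bar\ell_i\to\ell$ in $C^2$ on compact sets. The limit satisfies

$$\beta_1\ell''(y-m(w))=\beta_{01}\ell_0''(y-m_0(w)).$$

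The left side is constant in the direction $(1,\beta_1)$ of the $(x_1,y)$ plane. Differentiating the right side in that direction and using (C-4) gives $\beta_1=\beta_{01}$.

Fix $w$, choose $y$ interior to $I$ with $\ell_0'''(y-m_0(w))\ne0$, and put $u=y-m(w)$. For $w'$ near $w$ we have $u+m(w')\in I$, and so

$$\ell''(u)=\ell_0''\{u+(m-m_0)(w')\}.$$

Local injectivity of $\ell_0''$ shows that $m-m_0$ is locally constant. Both functions are centred, so $m=m_0$. It follows that $\ell=\ell_0$ on $\mathcal U$.

This convergence implies, uniformly,

$$F_{\theta_i}-F_0=(\bar\ell_i-\ell_0)(U)-\psi(m_i-m_0)+o(1)|m_i-m_0|.$$

Lemma 6.2 now bounds the ratio, which is a contradiction. $\square$

**Lemma 6.4.** *Let $\mathcal U^+$ and $\mathcal U^-$ be $\mathcal U$ enlarged and shrunk by $J^{-2}$ at each end. Every polynomial $A$ of degree at most $J$ satisfies*
$$\|A\|_{C^3(\mathcal U^+)}\lesssim\|A1_{\mathcal U^-}\|_U.$$

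**Proof.** If $u\in\mathcal U$ has distance $x$ from the boundary, then $I-u$ contains an interval of radius $\min(x,|I|/2)$ centred in the range of $m_0$. Since $m_0$ is $1/2$-Hölder, $f_U(u)\ge cx^{2(s+t)}$.

By Markov's polynomial inequality, $|A|$ is at least half its maximum over $\mathcal U^-$ on a subinterval of length $cJ^{-2}$. This bounds that maximum by $O^*(\|A1_{\mathcal U^-}\|_U)$. Each derivative costs a factor $CJ^2$, and Taylor's formula extends the bounds to $\mathcal U^+$. $\square$

**Lemma 6.5.** *Let $\varphi_B(\vartheta)$ be functions of the cases in $B$, bounded by $R\ge1$. Suppose that $\vartheta$ consists of one of at most $e^{CL}$ supports, where $L\ge K$, and of $O(K)$ coefficients bounded by $e^{CJ}$. Suppose also that $\varphi_B$ is $e^{CJ}$-Lipschitz in the coefficients. Then, with probability tending to one, for all $\vartheta$,*

$$\Big|\frac1n\sum_B(\varphi_B-E\varphi_B)\Big|\lesssim\Big(\frac1n\sum_BE\varphi_B^2\Big)^{1/2}\sqrt{\frac Ln}+\frac{RL}n .$$

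**Proof.** The family has a uniform $n^{-2}$-net of log cardinality $O(L+KJ)$. Apply Bernstein's inequality to each member of the net and take a union bound. $\square$

The coefficient and Lipschitz conditions hold for the three families used below. This follows from (4), from $J\ge\log n$, and from the fact that a polynomial of degree $J$ bounded on a fixed interval has coefficients at most $e^{CJ}$.

Finally, choose $\theta_n=(m_n,\ell_n)$ supported on the true model, with linear coefficient $\beta_0$ and centred splines $g_{nl}$, such that

$$\|g_{nl}-g_{0l}\|_\infty\le CK^{-r},\qquad\|\ell_n-\ell_0\|_{C^3}\le C/n.$$

The second norm is taken on a fixed neighbourhood of $\mathcal U$, and $\ell_n-\ell_0$ is orthogonal to the affine functions. These choices are possible by spline approximation [16] and by the polynomial approximation theorems of Jackson and Bernstein.

We will use the following consequence of Markov's inequality on each knot interval: a member of $S_K$ within uniform distance $O(K^{-\alpha})$ of an $\alpha$-Hölder function has bounded $\alpha$-Hölder norm. It shows that, for large $M$, $\theta_n$ satisfies the bounds defining $\Theta_n$ with $M/2$ in place of $M$.

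### 6.3. Proof of Theorems 3.1(i) and 3.2

Put

$$e_n=\sqrt{K/n}+h^\alpha,\qquad \epsilon_n=n^{-(1-\kappa_2)/2}+h^\alpha.$$

By (C-6), $O^*(\epsilon_n)=o(\lambda)$.

Apply Lemma 6.5 to $\varphi_B=\Lambda_B(F_\theta)-\Lambda_B(F_*)$ with $L\asymp n^{\kappa_2}$. Here $R\lesssim1$ and $n^{-1}\sum E\varphi_B^2\lesssim\operatorname{dist}(F_\theta-F_*)^2$. Also $\operatorname{dist}(F_{\theta_n}-F_*)\le Ce_n$. Comparing $\hat\theta$ with $\theta_n$ and using Lemma 6.1(b), we get

$$\operatorname{dist}(F_{\hat\theta}-F_*)^2\le C\{\mathrm{Pen}(\theta_n)-\mathrm{Pen}(\hat\theta)\}_++O^*(\epsilon_n^2).\tag{6}$$

Since $\mathrm{Pen}(\theta_n)\le C\lambda^2$ and $T\rho=0$, Lemma 6.3 gives $\|\hat m-m_0\|\to0$ in probability. The additive components are orthogonal under $\mu$, so each relevant component of $\hat m$ exceeds $3.7\lambda$ in size. Hence $\mathrm{Pen}(\hat\theta)\ge\mathrm{Pen}(\theta_n)$. Using (6) and Lemma 6.3 again, with $\bar\ell$ now the extension of $\hat\ell$,

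$$\|\hat m-m_0\|+\|\bar\ell-\ell_0\|_U\lesssim\epsilon_n.\tag{7}$$

Let $\eta_b$ be the irrelevant part of $\hat m$. For $0\le u\le1$, let $\theta^u$ be $\hat\theta$ with $\eta_b$ replaced by $u\eta_b$. The range of $\eta_b$ is an interval containing zero, so this operation does not enlarge $\mathcal U_m$. Thus $\theta^u\in\Theta_n$, and (7) gives $\|F_{\theta^u}-F_*\|\lesssim\epsilon_n$.

Apply Lemma 6.5 to $\varphi_B=\Lambda_B'(F_\theta)[-\ell'(y-m)\eta]$. Here $\theta\in\Theta_n$, and $\eta$ ranges over the unit-norm sums of at most $M$ linear or centred spline components. We have $R\lesssim\sqrt K$ and $n^{-1}\sum E\varphi_B^2\lesssim1$. Because $\kappa_1+\kappa_2\le1$, the centred sum is $O^*(\epsilon_n)$. By (4), the mean is $O^*(\|F_\theta-F_*\|)$. Integrating over $u$ gives

$$Q_n(\theta^1)-Q_n(\theta^0)\lesssim\epsilon_n\|\eta_b\|.$$

By (7), each irrelevant component is smaller than $\lambda$, so

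$$\mathrm{Pen}(\theta^1)-\mathrm{Pen}(\theta^0)\ge\lambda\|\eta_b\|.$$

Optimality forces $\eta_b=0$. This proves Theorem 3.2(i). Part (ii) follows because $\mathrm{Pen}(\hat\theta)$ is the largest value of the penalty on the true model.

Repeat the derivation of (6) on the true support, with $L=K$. This gives

$$\|\hat m-m_0\|+\|\bar\ell-\ell_0\|_U\lesssim e_n,\tag{8}$$

which proves Theorem 3.1(i). $\square$

### 6.4. Proof of Theorem 3.1(ii)

We first derive an expansion that uses only $\alpha>q/4$. Under this assumption, $\sqrt K e_n$ and $\sqrt n\,e_n^2$ are bounded by negative powers of $n$.

Let $\mathcal H_n\subset\mathcal H$ consist of the pairs with $\eta_l\in S_K$ and $\deg A\le J$. For $\zeta\in\mathcal H_n$, put $|\zeta|_\infty=\|\eta\|_\infty+\|\zeta\|$, so that $|\zeta|_\infty\le C\sqrt K\|\zeta\|$.

By (8), $\|\hat m-m_0\|_\infty\lesssim\sqrt Ke_n$. Hence $\mathcal U^-\subset\mathcal U_{\hat m}\subset\mathcal U^+$, and Lemma 6.4 gives $\|\hat\ell-\ell_n\|_{C^3(\mathcal U^+)}\lesssim e_n$. After adjusting the affine part of $\hat\ell$, we have

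$$\hat\zeta=\hat\theta-\theta_n\in\mathcal H_n,\qquad\|\hat\zeta\|\lesssim e_n .$$

A spline $u$ satisfies $|u(z)-u(z')|\le C\|u\|_\infty\min(1,K|z-z'|)$. The constant in the logarithmic modulus of $\hat g_l-g_{nl}$ is therefore $O^*(\sqrt Ke_n)$. All the bounds defining $\Theta_n$ are thus strict at $\hat\theta$, and

$$\sum_B\Lambda_B'(F_{\hat\theta})[D_{\hat\theta}\zeta]=0\quad(\zeta\in\mathcal H_n),\qquad D_\theta\zeta=A(y-m)-\ell'(y-m)\eta .\tag{9}$$

Consider any $\theta\in\theta_n+\mathcal H_n$ that obeys the bound just proved for $\hat\zeta$. Put $r_\theta=|m-m_0|+e_n$, so that $\|r_\theta\|\lesssim e_n$. Taylor's formula and Lemma 6.4 give the pointwise bounds

$$|F_\theta-F_*|\lesssim r_\theta,\qquad|F_\theta-F_0-D(\theta-\theta_0)|\lesssim r_\theta^2,$$
$$|D_\theta\zeta|\lesssim|\zeta|_\infty,\qquad|D_\theta\zeta-D\zeta|\lesssim r_\theta|\zeta|_\infty,$$

where $\theta_0=(m_0,\ell_0)$. Let $\varphi_B=\Lambda_B'(F_\theta)[D_\theta\zeta]-\Lambda_B'(F_*)[D\zeta]$. By (4),

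$$\frac1n\sum_BE\varphi_B=-H_n\big(D(\theta-\theta_0)-\rho,\,D\zeta\big)+O^*(e_n^2|\zeta|_\infty).$$

Moreover, $|\varphi_B|\lesssim|\zeta|_\infty$ and $n^{-1}\sum E\varphi_B^2\lesssim e_n^2|\zeta|_\infty^2$. Lemma 6.5 with $L=K$ bounds the centred sum by $O^*(e_n^2|\zeta|_\infty)$. Together with (9), this shows that, uniformly in $\zeta\in\mathcal H_n$,

$$H_n\big(D(\hat\theta-\theta_0)-\rho,\,D\zeta\big)=\mathbb S_n(\zeta)+O^*(e_n^2|\zeta|_\infty),\tag{10}$$

where $\mathbb S_n(\zeta)=n^{-1}\sum_B\Lambda_B'(F_*)[D\zeta]$.

The linear functional $\mathbb S_n$ has mean zero and variance $H_n(D\zeta,D\zeta)/n\le C\|\zeta\|^2/n$. Its norm on $\mathcal H_n$ is therefore $O_p(\sqrt{K/n})$.

Next, $\bar H_n(\rho,\cdot)=0$. The Hölder property of $m_0$, Poincaré's inequality and the spline bound $\|\eta_l'\|\le CK\|\eta_l\|$ give $\|D\zeta-\overline{D\zeta}\|\lesssim(h^\alpha+Kh)\|\zeta\|$. By Lemma 6.1(d),

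$$|H_n(\rho,D\zeta)|\lesssim(h^{2\alpha}+Kh^{1+\alpha})\|\zeta\|.$$

Take $\zeta=\hat\zeta$ in (10). Lemmas 6.1(a) and 6.2 yield

$$\|\hat\zeta\|\le O_p(\sqrt{K/n})+CK^{-r}+O^*(\sqrt Ke_n^2+Kh^{1+\alpha}).$$

Under the assumptions of part (ii), the last term is $o(\sqrt{K/n})$. Also $K^{-r}=O(\sqrt{K/n})$. $\square$

### 6.5. Proof of Theorem 3.3

By Lemmas 6.1(a) and 6.2, the forms $H(D\cdot,D\cdot)$ and $\bar H_n(D\cdot,D\cdot)$ are uniformly equivalent to the inner product of $\mathcal H$. In particular, $\Sigma$ is positive definite. Fix $e\in\mathbb R^s$, and define $\zeta^*\in\mathcal H$ and $\zeta_n\in\mathcal H_n$ by

$$H(D\zeta^*,D\zeta)=e^T\beta(\zeta)\quad(\zeta\in\mathcal H),\qquad\bar H_n(D\zeta_n,D\zeta)=e^T\beta(\zeta)\quad(\zeta\in\mathcal H_n).$$

The Schur complement formula gives $H(D\zeta^*,D\zeta^*)=e^T(\tau\Sigma)^{-1}e$.

Choose $\zeta_n^*\in\mathcal H_n$ converging to $\zeta^*$. Lemma 6.1(c) gives $\bar H_n(D(\zeta_n-\zeta_n^*),D\zeta)=o(1)\|\zeta\|$ uniformly on $\mathcal H_n$. Taking $\zeta=\zeta_n-\zeta_n^*$ shows that $\zeta_n\to\zeta^*$.

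*Step 1: regularity of $\zeta_n=(\eta,A)$.* In a fibre sample of size at most $\log n$, put

$$\chi_i=\psi_i-E(\psi_i\mid\mathcal F),\qquad\tilde A_i=A(U_i)-E\{A(U_i)\mid\mathcal F\},$$

and set both to zero in larger samples. For $l\le t$ and a bounded function $u(z_l)$,

$$\bar H_n(D\zeta_n,-\psi u)=\frac1{nh^q}\int E\Big[\sum_i\chi_iu(Z_{il})\sum_j\{\chi_j\eta(W_j)-\tilde A_j\}\Big]dv=\int u\,(\varpi\eta_l+R)\,dz.\tag{11}$$

The last expression is obtained by holding the argument $z$ of $u$ fixed. The product $\varpi\eta_l$ collects the terms in which $\eta_l$ is evaluated at that same $z$, and $R$ collects the rest. There are two cases.

- If $Z_l$ belongs to $V$, then $\varpi(z)$ is $(nh^q)^{-1}E(\sum_i\chi_i)^2$ integrated over the other coordinates of $v$. The pairing argument of Lemma 6.1(a) and (5) give $\varpi\ge c$.
- Otherwise, use Mecke's formula and give the added point the index $0$. Then $\varpi(z)$ is $(n'\tau/n)f_{\mathsf P}E\chi_0^2$ integrated over the other coordinates of that point. Pair it with a second point. Given $W_0$, this bounds $E\chi_0^2$ below by a multiple of $E\{\ell_0'(Y_0-m_0(W_0))-\ell_0'(Y_1-m_0(W_0))\}^2$. Hence $\varpi\ge c$ by (C-4).

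In $R(z)$, every component of $\eta$ is evaluated at a variable that is integrated against a bounded density. Since $\|\zeta_n\|\le C$, Lemma 6.4 gives $|\varpi|+|R|\lesssim1$.

Suppose that $|z-z'|^\alpha\le1/\log n$. Replacing $z$ by $z'$ changes the configuration densities by a factor $1+O^*(|z-z'|^\alpha)$. It changes $\chi_i$ and $\tilde A_i$ by $O^*(|z-z'|^\alpha)$, since the functions $F_0$, $\psi$ and $A(U)$ change by at most that amount. For larger $|z-z'|$, use boundedness. Thus $\varpi$ and $R$ have $\alpha$-Hölder norms $O^*(1)$.

Expression (11) vanishes for centred $u\in S_K$. Therefore $\eta_l$ is the $L^2(\varpi)$ projection on $S_K$ of

$$\eta_l^\dagger=(c_l-R)/\varpi,\qquad c_l=\int(\varpi\eta_l+R)=O^*(1).$$

This projection has norm $O^*(1)$ on $L^\infty$, by the band matrix argument of Demko [17]. Indeed, the Gram matrix of the $L^2$-normalized B-splines is banded, with eigenvalues between $c$ and some $C_n\lesssim1$. The $j$th term of the Neumann series for its inverse has bandwidth $O(j)$ and spectral norm at most $C(1-c/C_n)^j$. The inverse thus has absolute row sums $O^*(1)$.

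It follows that $\|\eta_l-\eta_l^\dagger\|_\infty\lesssim K^{-\alpha}$, so $\eta_l$ has $\alpha$-Hölder norm $O^*(1)$. Hence

$$|\zeta_n|_\infty\lesssim1,\qquad\|D\zeta_n-\overline{D\zeta_n}\|\lesssim h^\alpha.\tag{12}$$

For the centred function $u=g_{nl}-g_{0l}$, expression (11) equals $\int u\varpi(\eta_l-\eta_l^\dagger)$. Consequently

$$\bar H_n(D(\theta_n-\theta_0),D\zeta_n)=O^*(K^{-r-\alpha}+n^{-1})=o(n^{-1/2}).\tag{13}$$

*Step 2: asymptotic linearity.* Use the definition of $\zeta_n$, then (13) and $\bar H_n(\rho,\cdot)=0$, and then Lemma 6.1(d) with (12). This gives

$$\begin{aligned}e^T(\hat\beta_a-\beta_{0a})&=\bar H_n(D\hat\zeta,D\zeta_n)\\&=\bar H_n(D(\hat\theta-\theta_0)-\rho,D\zeta_n)+o(n^{-1/2})\\&=H_n(D(\hat\theta-\theta_0)-\rho,D\zeta_n)+O^*(h^\alpha e_n)+o(n^{-1/2}).\end{aligned}$$

By (10) and (12), the last line is $\mathbb S_n(\zeta_n)+o_p(n^{-1/2})$.

Put $G^*=(D\zeta^*)^\perp$. The difference $\sqrt n\,\mathbb S_n(\zeta_n)-n^{-1/2}\sum_{i\le N}\delta_i^IG^*(W_i,Y_i)$ has mean zero and variance

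$$H_n(D\zeta_n,D\zeta_n)-2H_n(G^*,D\zeta_n)+(n'/n)H(G^*,G^*).$$

This tends to zero by Lemma 6.1(c) and (d), (12) and $\zeta_n\to\zeta^*$. Since $N/n\to1$ in probability,

$$\sqrt n\,e^T(\hat\beta_a-\beta_{0a})=\frac1{\sqrt n}\sum_{i=1}^n\delta_i^IG^*(W_i,Y_i)+o_p(1).\tag{14}$$

The summands are centred, with variance $e^T(\tau\Sigma)^{-1}e$. The central limit theorem and the Cramér–Wold device give normality.

*Step 3: efficiency.* Take a smooth $\zeta=(\eta,A)\in\mathcal H$, with $A$ extended to have compact support, and a smooth bounded $a(y,v)$. Consider the path

$$m_u=m_0+u\eta,\qquad f_u\propto fe^{uA},\qquad\omega_u=\omega e^{ua},\qquad\pi_u=\pi c_0/c_u,$$

where $c_u(w)=\int_I\omega_u(y,v)f_u(y-m_u(w))dy$. Since $\sup\pi\omega<1$, the path lies in the model for small $|u|$.

The law of $(W,\delta^I)$ is constant along the path. The score is $\delta^I\{G-E_{\mathsf P}(G\mid W)\}$, with $G=D\zeta+a$. Its covariance with $\delta^IG^*$ is $H(D\zeta^*,D\zeta)=e^T\beta(\zeta)$, which is the derivative of the parameter. Moreover, $\delta^IG^*$ lies in the closure of these scores. It is therefore the efficient influence function, and (14) gives efficiency [18, Lemma 25.23]. $\square$

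### 6.6. Proof of Theorem 3.4

(i) Take independent uniform covariates, $m_0=\beta x_1$ and the logistic density $f$. Let $\mathcal P$ be the set of triples $(\beta,\pi,\omega)$ with the following properties:

- $1\le\beta\le2$;
- $\pi(x_1,v)$ and $\omega(y,v)$, $y\in I$, take values in $[1/4,1/2]$, and $\omega=0$ for $y\notin I$;
- $\pi$ and all $\omega(y,\cdot)$ have $\alpha$-Hölder constant at most one.

Every member satisfies (C-1)–(C-5), and $\mathcal P$ is complete in the uniform metric.

Suppose that $n^\nu(\tilde\beta_1-\beta)$ is bounded in probability at every member. Then $\mathcal P$ is the union of the closed sets

$$\mathcal P_k=\{P(n^\nu|\tilde\beta_1-\beta|>k)\le1/4\ \text{ for all }n\ge k\}.$$

By Baire's theorem, some $\mathcal P_k$ contains a ball of $\mathcal P$. Moving its centre slightly towards the constant triple $(3/2,3/8,3/8)$, we may assume that the centre $(\beta,\pi,\omega)$ satisfies all the constraints with positive slack.

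Put $\Delta=n^{-\nu}\log n$ and

$$R(x,y)=\frac1\Delta\Big\{\frac{f(y-(\beta+\Delta)x)}{f(y-\beta x)}-1\Big\}.$$

Each derivative of $R$ in $x$ is bounded on $[-1,1]\times I$, uniformly in $n$. A smooth cutoff and a Fourier expansion give $R=\sum_{i\ge1}c_i(y)u_i(x)$ on $\mathbb I\times I$, with $|c_i|\le Ci^{-3}$, $|u_i|\le1$ and $|u_i'|\le Ci$.

Draw $i$ with probability $p_i\propto i^{-2}$, draw an independent fair sign, and set $(a,b)=\pm(ic_i/p_i,\,u_i/i)$. Then $a$, $b$ and $b'$ are uniformly bounded, $Ea=Eb=0$, and $Ea(y)b(x)=R(x,y)$.

Let $h_0=n^{-2/(q+4\alpha)}$. Take $O(1/h_0)$-Lipschitz functions $\phi_j$, supported on cubes of side $2h_0$ with bounded overlap, such that $\sum_j\phi_j^2=1$ on $\mathbb I^q$. Tensor products of cosine arcs have these properties. For independent copies $(a_j,b_j)$, put

$$\tilde\omega=\omega\Big\{1+\sqrt\Delta\sum_j\phi_j(v)a_j(y)\Big\},\qquad\tilde\pi=\pi\Big\{1+\sqrt\Delta\sum_j\phi_j(v)b_j(x_1)\Big\}.$$

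Since $\sqrt\Delta\,h_0^{-\alpha}\to0$, all the triples $(\beta,\tilde\pi,\tilde\omega)$ lie in $\mathcal P_k$ for large $n$. So does $(\beta+\Delta,\pi,\omega)$. By construction,

$$E\{\tilde\pi\tilde\omega\}\,f(y-\beta x_1)=\pi\omega\,f(y-(\beta+\Delta)x_1).$$

For one observation, missing or not, the likelihood ratio of $(\beta,\tilde\pi,\tilde\omega)$ to $(\beta+\Delta,\pi,\omega)$ therefore has prior mean one. It also equals $1+O(\sqrt\Delta)$.

Condition on $V_1,\dots,V_n$, and join two cases if their $V$ values are within $2h_0$ in the maximum norm. The mixture over $(\tilde\pi,\tilde\omega)$ factorizes over the connected components. Since $\alpha<q/4$, the quantity $nh_0^q$ is a negative power of $n$. The probability of a component with more than $k_0$ cases is $O\{n(nh_0^q)^{k_0}\}$, which tends to zero for a large fixed $k_0$.

On a singleton, the mixed likelihood ratio is one. On a component with at most $k_0$ cases it is $1+O(\Delta)$, because the linear terms have prior mean zero. The conditional squared Hellinger distance is thus at most $C\Delta^2$ times the number of edges. The expectation of this bound is $O(\Delta^2n^2h_0^q)=o(1)$.

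The mixture and the law under $(\beta+\Delta,\pi,\omega)$ consequently have total variation distance tending to zero. However, once $\log n>2k$, the event $\{n^\nu|\tilde\beta_1-\beta|\le k\}$ has probability at least $3/4$ under the first and at most $1/4$ under the second. This is a contradiction.

(ii) Let $\varepsilon\sim N(\mu_0,\sigma^2)$, and let $v_1$ be the first coordinate of $v$. For $c>1$, put $\tilde m=cm_0+(c-1)\vartheta v_1$, with a fixed $\vartheta\ne0$ chosen so that the linear coefficient vector changes. Let $\tilde f$ be the $N(c\mu_0,c\sigma^2)$ density. Then

$$\frac{f(y-m_0)}{\tilde f(y-\tilde m)}=\exp\Big\{-\frac{(c-1)(y^2+2\vartheta yv_1)}{2c\sigma^2}\Big\}\cdot\sqrt c\,\exp\Big\{\frac{(\tilde m+c\mu_0)^2/c-(m_0+\mu_0)^2}{2\sigma^2}\Big\}.$$

Multiply $\omega$ by the first factor and $\pi$ by the second. The supremum of each factor tends to one as $c\downarrow1$, so the new product is a probability for $c$ close to one. For such $c$, the covariate $V_1$ is relevant in $\tilde m$. The two models have the same law of $W$ and the same respondent subdensity given $W$. They therefore give the same law of $(W,\delta,\delta Y)$. $\square$
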